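# Two-view Feature Generation from a Single Auxiliary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When two views are independent given one of $K$ labels, predictors of one view from the other yield optimal features for classification. Ando and Zhang (2007) proved this under a rank condition that requires $K$ linearly independent auxiliary problems. We place their linear and log-linear models in a family indexed by an analytic link function, and prove that the linear link is the only one that needs this condition. For every other link, if the view ranges over an open set, any single binary auxiliary problem that depends on the label determines the whole optimal feature space. For the log-linear model we also prove a dimension-free stability bound, give a polynomial-time method for Gaussian views, and determine the minimax trade-off between labeled and unlabeled data up to a logarithm, once there are enough labels to fit the final classifier.

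## 1. Introduction

Labels are often scarce where unlabeled examples are plentiful. One way to use the latter is to split each input into two views, predict functions of the first view from the second, and keep the features on which these *auxiliary problems* rely. Ando and Zhang (2007, Theorem 1) justified this for views that are independent given the label. If the class posterior is linear in the second view, and the least squares weight vectors of the auxiliary problems have rank $K$, then their span expresses the posterior exactly.

The rank condition is demanding. It fails if there are fewer auxiliary problems than classes, or if the first view confuses just two classes. Later analyses of this setting fall into two groups. The first retains a full-rank condition. It includes the canonical correlation analysis of Foster et al. (2008) and the finite-sample theory of Lee et al. (2021), who describe rank $K$ as a necessary requirement on the auxiliary task. The second assumes that the views are redundant, so that either predicts the label nearly as well as both (Tosh et al., 2021). In both groups, the first view must be informative about all the class distinctions to be learned.

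The work closest to ours is that of Liu et al. (2022). They observed that a softmax posterior reveals more about its parameters than a linear one, and used this to identify Gaussian hidden Markov models from masked prediction. Their transition matrix still has rank $K$. Zhang et al. (2026) identify a log-linear model from noisy labels, assuming an invertible noise matrix. A log-linear auxiliary predictor is also a softmax mixture of constant experts. The least squares theory of such mixtures (Nguyen et al., 2024) fixes the dimension, requires distinct experts, and excludes constant experts from its parametric rates for the parameters.

We show that the rank condition is peculiar to an exactly linear posterior. For any other analytic link, and a view whose range contains an open set, it can be replaced by the weakest possible condition: *some auxiliary problem is not independent of the label* (Theorem 1). The first view may be a single bit that has the same distribution in $K-1$ of the classes.

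In the log-linear model, this bit even identifies the individual class weights (Theorem 2), and the subspace can be recovered at polynomial cost (Theorems 3–5). Suppose the view has dimension $d$ and the bit's class-conditional means have variance $\gamma^2$. With $n$ labeled and $N$ unlabeled examples, the minimax error is
$$
\min\Big\{1,\ \frac{Kd}{n+\gamma^2N/K^2}\Big\}
$$
up to a logarithm, for $n\ge\gamma^2N/(Kd)$ and under the conditions of Section 4 (Theorems 4 and 6).

## 2. Auxiliary Problems and Link Functions

Let $y\in\{1,\dots,K\}$ with $K\ge3$, and let the views satisfy
$$
P(z_1,z_2\mid y)=P(z_1\mid y)P(z_2\mid y).\tag{1}
$$
We identify $z_2$ with a vector $z$ in a subset $\mathcal Z$ of a real Hilbert space, and write $p_y(z)=P(y\mid z)$. The auxiliary targets $t^1,\dots,t^m$ are binary functions of $z_1$. With $\alpha^\ell_y=P(t^\ell=1\mid y)$, equation (1) gives
$$
P(t^\ell=1\mid z)=f_\ell(z),\qquad f_\ell(z):=\sum_y\alpha_y^\ell\,p_y(z).\tag{2}
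$$
Let $r$ be the dimension of $\operatorname{span}\{\mathbf 1,\alpha^1,\dots,\alpha^m\}\subseteq\mathbb R^K$. Thus $r\ge2$ says only that some $t^\ell$ depends on the label.

A *link* is a real analytic function $\omega$ with $\omega'>0$ on an open interval $J\supseteq(0,1)$. We assume that, for all $z\in\mathcal Z$ and all $y$, we have $p_y(z)\in J$ and
$$
\omega(p_y(z))=u_y(z)-\tau(z),\qquad u_y(z)=\beta_y^Tz+b_y.\tag{3}
$$
By monotonicity, the constraint $\sum_yp_y=1$ determines $\tau$ and $p$ uniquely from $u$. Absorbing averages into $\tau$, we take $\sum_y\beta_y=0$ and $\sum_yb_y=0$. The optimal feature space is
$$
\mathcal B=\operatorname{span}\{\beta_1,\dots,\beta_K\}.
$$

The link $\omega=\ln$ gives the log-linear model of Ando and Zhang (2007), and $\omega(x)=x$ gives their linear model. In their coordinates, normalization confines $z$ to a hyperplane. Moving the origin into it turns their $K$ features into $K-1$ features and an intercept. Their rank condition then implies both $\dim\mathcal B=K-1$ and $r=K$. We keep the first property and weaken the second.

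Write $\Pi_V$ for the orthogonal projection onto a closed subspace $V$. We say that $V$ *explains* the auxiliary problems if every $f_\ell$ is, on $\mathcal Z$, a function of $\Pi_Vz$. Whenever predictors built on features $v_1^Tz,\dots,v_k^Tz$ fit the $f_\ell$ exactly, the span of the $v_j$ has this property, whatever the form of the predictors. The space $\mathcal B$ always has it. The question is whether a space that misses part of $\mathcal B$ can have it too.

## 3. Feature Generation without Full Rank

### 3.1. Pairwise Formulation

As is usual for multi-index models (Hristache et al., 2001), we study the relevant subspace through derivatives. Here they decompose over pairs of classes.

**Lemma 1** *Let $f=\sum_y\alpha_yp_y$ and $h=1/\omega'$. For a direction $\eta$, put $v_y=\beta_y^T\eta$. At every interior point of $\mathcal Z$,*
$$
\partial_\eta f=\frac{\sum_{y<y'}h(p_y)h(p_{y'})\,\kappa_{yy'}}{\sum_yh(p_y)},\qquad \kappa_{yy'}=(\alpha_y-\alpha_{y'})(v_y-v_{y'}).\tag{4}
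$$

**Proof** The implicit function theorem shows that $\tau$ and $p$ are smooth. Put $h_y=h(p_y)$. Differentiating (3) gives $\partial_\eta p_y=h_y(v_y-\partial_\eta\tau)$. These derivatives sum to zero, so $\partial_\eta\tau=\sum h_yv_y/\sum h_y$. Hence
$$
\partial_\eta f=\sum h_y\alpha_yv_y-\frac{(\sum h_y\alpha_y)(\sum h_yv_y)}{\sum h_y},
$$
which expands to (4). ■

For an affine link, $h$ is constant, and $\partial_\eta f=0$ is a single equation. For any other link, the weights vary enough to give one equation for each pair of classes.

**Lemma 2** *Suppose $\omega$ is not affine. Let $O$ be a nonempty relatively open subset of $\{x\in(0,1)^K:\sum_yx_y=1\}$. Then the cone*
$$
\{s\,(h(x_1),\dots,h(x_K)):s>0,\ x\in O\}
$$
*has nonempty interior in $\mathbb R^K$.*

**Proof** The analytic function $g=(\ln h)'$ is not identically zero, so its zeros are isolated. Shrink $O$ so that $g(x_y)\ne0$ for all $x\in O$ and all $y$. Consider the map
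$$
(\sigma,x)\mapsto(\sigma+\ln h(x_y))_{y=1}^K
$$
on the $K$-dimensional set $\mathbb R\times O$. A vector in the kernel of its derivative satisfies $\dot x_y=-\dot\sigma/g(x_y)$ and $\sum_y\dot x_y=0$. By the inverse function theorem, it suffices to find $x\in O$ with $\sum_yk(x_y)\ne0$, where $k=1/g$.

Suppose this sum vanishes throughout $O$. Differentiating along $(1,-1,0,\dots,0)$ gives $k'(x_1)=k'(x_2)$. Since $K\ge3$, the coordinates $x_1$ and $x_2$ vary independently. So $k(s)=as+c$ on some interval. By analyticity,
$$
(as+c)\,g(s)=1\qquad\text{for all }s\in J.
$$
It follows that $0=\sum_yk(x_y)=a+Kc$. Then $as+c$ vanishes at $s=1/K\in J$, which contradicts the last display. ■

### 3.2. General Subspace Model

**Theorem 1** *Assume (1) and (3), that $\mathcal Z$ contains a nonempty open set, and that $\dim\mathcal B=K-1$. There is a smallest closed subspace $S$ that explains the auxiliary problems, and $S\subseteq\mathcal B$.*

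*(a) If $\omega$ is affine, then $S$ is the span of the weight vectors of the affine functions $f_\ell$, and $\dim S=r-1$.*

*(b) If $\omega$ is not affine, then $S=\mathcal B$ whenever $r\ge2$.*

*When $S=\mathcal B$, any basis $s_1,\dots,s_{K-1}$ of $S$ admits coefficients $c_k(y)$ such that*
$$
\omega(P(y\mid z))=b_y+\sum_{k=1}^{K-1}c_k(y)\,s_k^Tz-\tau(z).
$$
*In particular, the Bayes classifier for this view is linear in these features.*

**Proof** If $r=1$, all the $f_\ell$ are constant and $S=\{0\}$. Otherwise, let $U\subseteq\mathcal Z$ be nonempty and open, let $V$ explain the auxiliary problems, and let $\eta\perp V$. Then $\partial_\eta f_\ell=0$ on $U$ for every $\ell$.

(a) After rescaling the parameters we may take $\omega(x)=x$, so that $p_y=u_y+1/K$. The weight vector of $f_\ell$ is $w_\ell=\sum_y\alpha_y^\ell\beta_y$. We have $w_\ell^T\eta=0$ for all $\eta\perp V$, so $w_\ell\in V$. Conversely, the span of the $w_\ell$ explains the auxiliary problems. The map $\alpha\mapsto\sum_y\alpha_y\beta_y$ has kernel $\mathbb R\mathbf 1$, which gives the dimension.

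(b) Since $\dim\mathcal B=K-1$, the affine map $z\mapsto u(z)$ is onto $\mathbf 1^\perp$, and $u(U)$ is open there. On $\{x\in J^K:\sum_yx_y=1\}$, consider the map that applies $\omega$ to each coordinate and subtracts the average. It is continuous and injective, and $p(U)$ is the preimage of $u(U)$. So $p(U)$ is open in the hyperplane $\sum_yx_y=1$. As it consists of probability vectors, it lies in $(0,1)^K$.

Choose $\ell$ with $\alpha=\alpha^\ell$ nonconstant. By Lemma 1, the quadratic form $\sum_{y<y'}\kappa_{yy'}X_yX_{y'}$ vanishes on the cone of Lemma 2 with $O=p(U)$. That cone has nonempty interior, so every $\kappa_{yy'}$ is zero. Thus $v_y=v_{y'}$ whenever $\alpha_y\ne\alpha_{y'}$.

These pairs form a complete multipartite graph with at least two parts, which is connected. Hence $v$ is constant, and $\sum_yv_y=0$ gives $v=0$. Every $\eta\perp V$ is therefore orthogonal to $\mathcal B$, so $\mathcal B\subseteq V$. Since $\mathcal B$ itself explains the auxiliary problems, $S=\mathcal B$.

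The final assertion follows by expanding each $\beta_y$ in the basis. ■

The computation of $\operatorname{span}\{w_\ell\}$ in (a) needs no open set, and is the theorem of Ando and Zhang (2007). Part (b) is the improvement. It holds for every nonconstant $\alpha$, with no genericity assumption, and the link need not be known. If both views satisfy the hypotheses, their $2(K-1)$ features determine the two-view posterior, because (1) gives $P(y\mid z_1,z_2)\propto P(y\mid z_1)P(y\mid z_2)/P(y)$.

No other method can remove the exception in (a). Suppose $\mathcal Z$ is bounded, the linear posteriors are bounded away from zero, and $r<K$. Take $\delta\ne0$ orthogonal to $\mathbf 1$ and to all the $\alpha^\ell$. For any small $\eta$, replacing $p_y$ by $p_y+\delta_y\eta^Tz$ gives a valid linear model with the same $f_\ell$, in which $\beta_y$ has moved by $\delta_y\eta$. No proper subspace contains $\mathcal B$ for all these models.

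Some condition on $\mathcal Z$ is also necessary in (b). For one-hot vectors, all links describe the same positive posteriors.

### 3.3. Log-linear Mixture Model

Ando and Zhang (2007, Section 3.3) state without proof that, in a non-degenerate case, fitting the log-linear mixture recovers the class weights up to a permutation. One informative bit is enough for this.

**Theorem 2** *Let $\omega=\ln$, let $\mathcal Z$ contain a nonempty open set, and let $f=\sum_y\alpha_yp_y$ with $\alpha$ nonconstant.*

*(a) If the sums $\beta_y+\beta_{y'}$, $y<y'$, are distinct, then every subspace explaining $f$ contains $\mathcal B$, whatever the dimension of $\mathcal B$.*

*(b) Suppose $\dim\mathcal B=K-1$ and, on $\mathcal Z$,*
$$
f(z)=\frac{\sum_{k=1}^Ka_k\exp(w_k^Tz+c_k)}{\sum_{k=1}^K\exp(w_k^Tz+c_k)},\qquad\sum_kw_k=0,\quad\sum_kc_k=0.\tag{5}
$$
*Then the triples $(a_k,w_k,c_k)$ are a permutation of the triples $(\alpha_y,\beta_y,b_y)$.*

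**Proof** (a) If $\partial_\eta f=0$ on an open set, then (4) gives $\sum_{y<y'}\kappa_{yy'}e^{u_y+u_{y'}}=0$ there. Exponentials with distinct linear parts are linearly independent, so all the $\kappa_{yy'}$ vanish. Conclude as in Theorem 1.

(b) By Theorem 1, $\operatorname{span}\{w_k\}$ contains $\mathcal B$. Its dimension is at most $K-1$, so it equals $\mathcal B$. The vector $a$ is nonconstant because $f$ is. Identify $\mathcal B$ with $\mathbb R^{K-1}$, and write the true and fitted ratios as $A/D$ and $\tilde A/\tilde D$. The identity $A\tilde D=\tilde AD$ extends analytically to $\mathbb C^{K-1}$.

The functions $x_y=e^{u_y-u_K}$, $y<K$, are local holomorphic coordinates everywhere. Up to a common nonvanishing factor, $D$ and $A$ equal
$$
1+\sum_{y<K}x_y\qquad\text{and}\qquad\alpha_K+\sum_{y<K}\alpha_yx_y.
$$
Thus $D$ has nonzero differential on its zero set. Since $\alpha$ is nonconstant, $A\ne0$ on a dense subset of that set. So $\tilde D$ vanishes wherever $D$ does, and $\tilde D/D$ is entire. By symmetry it has no zeros.

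On the complexification of any real line, $D$ and $\tilde D$ have order at most one and the same zeros, with multiplicity. By Hadamard's factorization theorem, $\ln(\tilde D/D)$ is affine on that line. It is therefore affine on $\mathbb R^{K-1}$, that is, $\tilde D=e^{w^Tz+c}D$. Linear independence of exponentials matches the terms on the two sides, and the centering forces $w=0$ and $c=0$. Finally, $\tilde A=A$ matches the $a_k$ with the $\alpha_y$. ■

Part (a) allows arbitrarily many classes in a fixed dimension. Under part (b), an exact solution of the auxiliary problem leaves the labels only the task of naming the classes.

## 4. Finite Samples

Exact identification would be of little use if it required exponentially many examples. We now determine its cost. Throughout, $\omega=\ln$, $z\in\mathbb R^d$, and there is one auxiliary target $t$, with $f=\sum_y\alpha_yp_y$. Let $B$ be the matrix with rows $\beta_y^T$. For fixed $L\ge2$ and $\gamma>0$, assume:

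- **(A1)** $z=z_0+\xi$, where $\xi\sim N(0,I_d)$ is independent of $z_0$, and $\mathbf Ee^{w^Tz}\le e^{L|w|^2/2}$ for all $w$.
- **(A2)** $|v|^2/L\le|B^Tv|^2\le L|v|^2$ for all $v\perp\mathbf 1$, and $|b_y|\le L$ for all $y$.
- **(A3)** $K^{-1}\sum_y(\alpha_y-\bar\alpha)^2\ge\gamma^2$, where $\bar\alpha=K^{-1}\sum_y\alpha_y$.

The law of $z_0$ is otherwise arbitrary and unknown. For example, an equal mixture of unit-variance Gaussians with orthonormal means satisfies (A1) and (A2) after centering. The positive constants $c,C$ below depend only on $L$, and may change from line to line.

We record two elementary bounds. Since $\sum_yu_y=0$, we have $Kp_y\le e^{u_y}$. Also, $(Kp_y)^{-1}=K^{-1}\sum_{y'}e^{u_{y'}-u_y}$. As $|\beta_y|^2\le L$, (A1) gives
$$
\mathbf E(Kp_y)^2\le C,\qquad\mathbf E(Kp_y)^{-1}\le C.\tag{6}
$$
Next let $p'$ have logits $u_y+\delta_y$, where $\delta_y=\theta_y^Tz+s_y$ and $|\theta_y|,|s_y|\le2L$. Then
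$$
\mathrm{KL}(p\|p')=\ln\sum_yp_ye^{\delta_y}-\sum_yp_y\delta_y\le\sum_yp_y(e^{\delta_y}-1-\delta_y)\le\sum_yp_y\delta_y^2e^{|\delta_y|}.
$$
Hölder's inequality, (A1) and (6) yield
$$
\mathbf E\,\mathrm{KL}(p\|p')\le\frac CK\sum_y(|\theta_y|^2+s_y^2).\tag{7}
$$

### 4.1. Stability

The following lemma says that $f$ varies in every relevant direction, and that this variation cannot be confined to high frequencies.

**Lemma 3** *For every $\eta\in\mathbb R^d$,*
$$
\mathbf E(\partial_\eta f)^2\ge\frac{c\gamma^2}{K^3}|B\eta|^2,\qquad\mathbf E|\nabla\partial_\eta f|^2\le C\,\mathbf E(\partial_\eta f)^2.
$$

**Proof** Put $v=B\eta$. By Lemma 1,
$$
\partial_\eta f=G(u):=\sum_{y<y'}\kappa_{yy'}p_yp_{y'}.
$$
The function $G$ on $\mathbb R^K$ is invariant under translation by multiples of $\mathbf 1$. By (A2), $BB^T\succeq L^{-1}(I-\mathbf 1\mathbf 1^T/K)$. So by (A1), modulo $\mathbf 1$, the vector $u$ has the law of $u^0+L^{-1/2}\zeta$, where $\zeta\sim N(0,I_K)$ is independent of $u^0$.

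Condition on $u^0$, and put $\pi_y=e^{u^0_y}/\sum_{y'}e^{u^0_{y'}}$. The variables $X_y=\exp(L^{-1/2}\zeta_y-1/(2L))$ are independent, with mean one and variance $s^2=e^{1/L}-1$. We have $p_y=\pi_yX_y/D$ and $G=Q/D^2$, where
$$
D=\sum_y\pi_yX_y,\qquad Q=\sum_{y<y'}\kappa_{yy'}\pi_y\pi_{y'}X_yX_{y'}.
$$
Jensen's inequality gives $\mathbf ED^{\pm8}\le\mathbf EX_1^{\pm8}\le C$.

Products of distinct variables $Y_y=(X_y-1)/s$ are orthonormal. Expanding $Q$ in them, and writing $Q_y=\partial Q/\partial X_y$, we obtain
$$
\mathbf EQ^2\ge s^4\sum_{y<y'}\kappa_{yy'}^2\pi_y^2\pi_{y'}^2,\qquad\sum_y\mathbf EQ_y^2\le2s^{-2}\,\mathbf EQ^2.\tag{8}
$$

Every multilinear polynomial $R$ of degree at most two in the $Y_y$ satisfies $\|R\|_4\le C\|R\|_2$. This follows from the usual proof of Bonami's lemma (O'Donnell, 2014). Indeed, with $\mu=\mathbf EY_1^4\ge1$, we have $|\mathbf EY_1^3|\le\sqrt\mu$, so
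$$
\mathbf E(a+bY_1)^4\le a^4+8a^2b^2+3\mu b^4\le(a^2+4\sqrt\mu\,b^2)^2.
$$
If $R_0$ and $R_1$ do not involve $Y_1$, Minkowski's inequality gives $\|R_0+Y_1R_1\|_4^2\le\|R_0\|_4^2+4\sqrt\mu\|R_1\|_4^2$. Induction on the variables yields $\|R\|_4^2\le16\mu\|R\|_2^2$.

Now Hölder's inequality gives
$$
\mathbf EQ^2=\mathbf E[GQD^2]\le\|G\|_2\|Q\|_4\|D^2\|_4\le C\|G\|_2\|Q\|_2,
$$
and hence
$$
\mathbf EQ^2\le C\,\mathbf EG^2.\tag{9}
$$

For the second claim, note that $\partial G/\partial u_y=X_yQ_y/D^2-2p_yG$, and that $Q_y$ does not involve $X_y$. Thus
$$
\mathbf E[X_y^2Q_y^2D^{-4}]\le\|X_y\|_4^2\|Q_y\|_4^2\|D^{-4}\|_2\le C\,\mathbf EQ_y^2.
$$
By (8), (9) and $\sum_yp_y^2\le1$, we get $\mathbf E|\nabla_uG|^2\le C\,\mathbf EG^2$. Average over $u^0$ and use $\nabla\partial_\eta f=B^T\nabla_uG$.

For the first claim, observe that
$$
\mathbf E[p_yp_{y'}\mid u^0]=\pi_y\pi_{y'}\,\mathbf E[X_yX_{y'}D^{-2}\mid u^0]\le C\pi_y\pi_{y'}.
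$$
Now remove the conditioning. Jensen's inequality, Cauchy–Schwarz and (6) give
$$
\mathbf Ep_yp_{y'}\ge\big(\mathbf E(p_yp_{y'})^{-1/2}\big)^{-2}\ge c/K^2.
$$
Therefore $\mathbf E\pi_y^2\pi_{y'}^2\ge c/K^4$, and (8) and (9) give $\mathbf EG^2\ge cK^{-4}\sum_{y<y'}\kappa_{yy'}^2$. Both $v$ and $a=\alpha-\bar\alpha\mathbf 1$ have coordinate sum zero, so direct expansion gives
$$
\sum_{y<y'}\kappa_{yy'}^2=K\sum_ya_y^2v_y^2+|a|^2|v|^2+2(a^Tv)^2\ge K\gamma^2|v|^2.\qquad\blacksquare
$$

We measure what a subspace misses by $\Delta(V)=K^{-1}\sum_y|\beta_y-\Pi_V\beta_y|^2$.

**Theorem 3** *Under (A1)–(A3), for every subspace $V$ and every measurable function $F$,*
$$
\Delta(V)\le\frac{CK^2}{\gamma^2}\,\mathbf E\big(F(\Pi_Vz)-f(z)\big)^2.
$$

**Proof** Let $\{\eta_j\}$ be an orthonormal basis of $V^\perp$. Condition on $z_0$ and $\Pi_V\xi$, and expand $f$ in Hermite polynomials of the remaining Gaussian coordinates. Let $a_k$ be the squared norm of the component of degree $k$, averaged over the conditioning.

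Since $F(\Pi_Vz)$ is conditionally constant, $\mathbf E(F-f)^2\ge\sum_{k\ge1}a_k$. The derivatives of $f$ are bounded, so the Hermite identities and Lemma 3 give
$$
I:=\sum_j\mathbf E(\partial_{\eta_j}f)^2=\sum_kka_k,\qquad\sum_kk(k-1)a_k=\sum_{i,j}\mathbf E(\partial_{\eta_i}\partial_{\eta_j}f)^2\le CI.
$$
By Cauchy–Schwarz,
$$
I^2\le\Big(\sum_{k\ge1}a_k\Big)\Big(\sum_kk^2a_k\Big)\le CI\,\mathbf E(F-f)^2.
$$
Finally, Lemma 3 gives $I\ge c\gamma^2K^{-3}\sum_j|B\eta_j|^2=c\gamma^2K^{-2}\Delta(V)$. ■

Thus any accurate predictor of the bit that is built on linear features has found nearly all of $\mathcal B$. Together with (7), this is a task diversity inequality of the kind studied by Tripuraneni et al. (2020), obtained from one scalar task.

### 4.2. Methods

We are given $N\ge2$ unlabeled examples and, independently, $n\ge2$ labeled ones. Our loss is the squared Hellinger distance
$$
H(p,\hat p)=\mathbf E_z\sum_y\big(\sqrt{p_y}-\sqrt{\hat p_y}\big)^2.
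$$
The excess error of the classifier $\arg\max_y\hat p_y$ is at most $\mathbf E_z\sum_y|p_y-\hat p_y|\le2\sqrt H$.

**Least squares mixture.** On the unlabeled data, fit $t$ by least squares over the functions of the form (5) with $a_k\in[0,1]$, $|w_k|^2\le L$ and $|c_k|\le L$. Let $\hat V$ be the span of the fitted $w_k$, so that $\dim\hat V\le K-1$.

On the labeled data, let $\hat p$ be the log-linear model of maximum likelihood over a finite grid. Its weights come from a minimal $1/n$-net of the ball of radius $\sqrt L$ in $\hat V$, and its intercepts from a minimal $1/n$-net of $[-L,L]$.

**Theorem 4** *Under (1) and (A1)–(A3),*
$$
\mathbf E\Delta(\hat V)\le\frac{CK^3d\ln N}{\gamma^2N},\qquad\mathbf EH(p,\hat p)\le C\Big(\frac{K^2\ln n}n+\frac{K^3d\ln N}{\gamma^2N}\Big).
$$
*If (1) is replaced by $\mathbf E(P(t=1\mid z)-f(z))^2\le\delta^2$, both bounds hold with an added term $CK^2\delta^2/\gamma^2$. Using $\mathbb R^d$ in place of $\hat V$ gives $\mathbf EH(p,\hat p)\le CKd\ln n/n$.*

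**Proof** We combine Theorem 3 with standard finite-class arguments, as in Zhang (2006). Let $f^*=P(t=1\mid z)$, and take $\delta=0$ when (1) holds.

For a candidate $F$, put $\lambda_F=(F-t)^2-(f^*-t)^2$. Then $|\lambda_F|\le1$, $\mathbf E\lambda_F=\|F-f^*\|_2^2$, and $\mathbf E\lambda_F^2\le4\mathbf E\lambda_F$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbf E\exp\big((\mathbf E\lambda_F-2\lambda_F)/16\big)\le1.
$$
Write $\hat{\mathbf E}$ for the sample mean. For any finite class $\mathcal F$, independence and Jensen's inequality then give
$$
\mathbf E\max_{F\in\mathcal F}\big(\mathbf E\lambda_F-2\hat{\mathbf E}\lambda_F\big)\le\frac{16\ln|\mathcal F|}N.
$$

A net that approximates each $a_k$, $w_k$ and $c_k$ within $1/N$ needs at most $(CN)^{K(d+2)}$ elements. It approximates each candidate pointwise within $(2+|z|)/N$, and $\mathbf E|z|\le\sqrt{Ld}$. Since $f$ is a candidate, the fitted function satisfies $\hat{\mathbf E}\lambda_{\hat F}\le\hat{\mathbf E}\lambda_f$. Hence
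$$
\mathbf E\|\hat F-f^*\|_2^2\le2\delta^2+CKd\ln N/N.
$$
The triangle inequality and Theorem 3 give the bound on $\Delta(\hat V)$.

Now condition on $\hat V$, and let $\mathcal G$ be the grid of the second stage. For $p'\in\mathcal G$ and a labeled example $(z,y)$,
$$
\mathbf E\sqrt{p'_y(z)/p_y(z)}=1-H(p,p')/2\le e^{-H(p,p')/2}.
$$
Let $\Lambda(p')$ be the log-likelihood ratio of $p'$ to $p$ on the labeled sample. Then
$$
\mathbf E\sum_{p'\in\mathcal G}\exp\big(nH(p,p')/2+\Lambda(p')/2\big)\le|\mathcal G|.
$$
Keep only the term $p'=\hat p$, apply Jensen's inequality, and use that $\hat p$ maximizes $\Lambda$. This gives
$$
\mathbf EH(p,\hat p)\le\frac{2\ln|\mathcal G|}n+\min_{p'\in\mathcal G}\mathbf E\,\mathrm{KL}(p\|p').
$$
Here $\ln|\mathcal G|\le K(\dim\hat V+1)\ln(Cn)$. By (7), the minimum is at most $C(\Delta(\hat V)+n^{-2})$. The remaining claims follow. ■

**Least squares and SVD.** The mixture fit is not convex. For a Gaussian view, the linear regression and SVD of Ando and Zhang (2007) can be retained, by reshaping a single weight vector into a matrix. Extracting a subspace from the derivatives of a polynomial fit is a known device (Diakonikolas et al., 2021). Lemma 3 shows that here a degree independent of $K$ suffices.

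Let $\psi_\nu$, $\nu\in\mathbb N^d$, be the orthonormal Hermite polynomials. The numbers $f_\nu=\mathbf E[t\,\psi_\nu(z)]$ with $|\nu|\le q$ are the least squares weights for predicting $t$ by a polynomial of degree $q$. With $e_i$ the $i$th unit vector, define
$$
W_{i,\nu}=\sqrt{\nu_i+1}\,f_{\nu+e_i},\qquad1\le i\le d,\quad|\nu|\le q-1.
$$
Form $\hat W$ in the same way from sample means. Let $\tilde V$ be the span of its top $K-1$ left singular vectors.

**Theorem 5** *Assume (1), (A2), (A3) and $z\sim N(0,I_d)$. For some $q$ depending only on $L$, the column space of $W$ is $\mathcal B$, and*
$$
\mathbf E\Delta(\tilde V)\le\frac{CK^2(d+1)^q}{\gamma^2N}.
$$

**Proof** The vector $W^T\eta$ lists the Hermite coefficients of $\partial_\eta f$ of degree below $q$. By Lemma 3, degrees $q$ and higher carry at most a fraction $C/q$ of the squared norm of $\partial_\eta f$. Choose $q\ge2C$. Then
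$$
|W^T\eta|^2\ge c\gamma^2K^{-3}|B\eta|^2.
$$
Also $W^T\eta=0$ whenever $B\eta=0$. This identifies the column space, and shows that $\|(I-\Pi_{\tilde V})W\|_F^2\ge c\gamma^2K^{-2}\Delta(\tilde V)$.

Since $W$ has rank $K-1$, optimality of the truncated SVD gives $\|(I-\Pi_{\tilde V})W\|_F\le2\|\hat W-W\|_F$. There are at most $(d+1)^q$ coefficients $f_\nu$. Each is estimated without bias, with variance at most $1/N$, and enters $W$ with total squared weight $|\nu|\le q$. Hence $\mathbf E\|\hat W-W\|_F^2\le q(d+1)^q/N$. ■

For fixed $L$, this method reaches error $\varepsilon$ with time and sample size polynomial in $K$, $d$, $1/\gamma$ and $1/\varepsilon$.

### 4.3. Lower Bound

The factor $K^3$ in Theorem 4 is unavoidable. The difficult classes are those whose value $\alpha_y$ equals the average, because they affect $f-\bar\alpha$ only through its denominator.

**Theorem 6** *There are absolute constants $c,C_0>0$ with the following property. Let $d\ge C_0K$ and $0<\gamma\le1/8$. For every estimator $\hat p$ based on $n$ triples $(z_1,z,y)$ and $N$ pairs $(z_1,z)$, there is a distribution satisfying (1) and (A1)–(A3), with $z\sim N(0,I_d)$, for which*
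$$
\mathbf EH(p,\hat p)\ge c\min\Big\{1,\frac{Kd}{n+\gamma^2N/K^2}\Big\}.
$$

**Proof** *Construction.* Take $L=2$, $z_1=t$ and $k=\lfloor K/3\rfloor$. Give $k$ classes the value $\alpha_y=\frac12+2\gamma$, and $k$ classes the value $\frac12-2\gamma$. Give the remaining set $M$ the value $\frac12$. Then $|M|\ge K/3$ and $2k\ge2K/5$, so (A3) holds.

Write $z=(x,x')\in\mathbb R^K\times\mathbb R^{d'}$, where $d'=d-K$. Let $\Theta$ be a matrix with rows $\theta_y^T$, $y\in M$, and entries $\pm\varepsilon/\sqrt{d'}$. Define the logits, before centering, by
$$
u_y=x_y+\theta_y^Tx'-\varepsilon^2/2\quad(y\in M),\qquad u_y=x_y\quad(y\notin M).
$$

A random sign matrix with $d'$ columns and at most $d'$ rows has operator norm at most $C\sqrt{d'}$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $|M|d'/4$ contains at most a fraction $e^{-|M|d'/8}$ of all sign matrices. For $C_0$ large, greedy selection therefore gives a family $\mathcal T$ with $\ln|\mathcal T|\ge\max\{cKd,\,4\ln2\}$ and
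$$
\|\Theta\|\le C\varepsilon,\qquad\|\Theta-\Theta'\|_F^2\ge K\varepsilon^2/3\quad(\Theta\ne\Theta').
$$
For $\varepsilon$ below an absolute constant, $\|\Theta\|\le1$ and (A2) holds.

*Separation.* Let $p,p'$ correspond to distinct $\Theta,\Theta'\in\mathcal T$, and put $H_y=\mathbf E(\sqrt{p_y}-\sqrt{p'_y})^2$. The inequality $(\sqrt a-\sqrt b)^2\ge\frac14\sqrt{ab}\ln^2(a/b)$, Cauchy–Schwarz and (6) give
$$
\big(\mathbf E|\ln(p_y/p'_y)|\big)^2\le4H_y\,\mathbf E(p_yp'_y)^{-1/2}\le CKH_y.
$$
For $y\in M$ and $j\notin M$, the difference $\ln(p_y/p'_y)-\ln(p_j/p'_j)$ is the Gaussian variable $(\theta_y-\theta'_y)^Tx'$. Hence $|\theta_y-\theta'_y|^2\le CK(H_y+H_j)$. Summing over $y\in M$ and averaging over $j\notin M$ gives $H(p,p')\ge c\varepsilon^2$.

*Information.* Compare each member of $\mathcal T$ with the reference model, indexed by $0$, that has logits $u_y=x_y$ and the same $\alpha$. By (7), a labeled example contributes at most $C\varepsilon^2$ to the KL divergence. Since $f_0\in[\frac14,\frac34]$, an unlabeled example contributes at most $6\,\mathbf E(f_\Theta-f_0)^2$. Define
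$$
D_\Theta=\frac1K\sum_ye^{u_y},\qquad D_*=\frac1K\sum_{y\notin M}e^{x_y},\qquad T=\frac1K\sum_{y\notin M}\operatorname{sign}(\alpha_y-\tfrac12)\,e^{x_y}.
$$
Then $f_\Theta=\frac12+2\gamma T/D_\Theta$. Both $D_\Theta$ and $D_0$ are at least $D_*$, and $D_\Theta-D_0$ is independent of $(T,D_*)$. Therefore
$$
\mathbf E(f_\Theta-f_0)^2\le4\gamma^2\,\mathbf E[T^2D_*^{-4}]\;\mathbf E(D_\Theta-D_0)^2.
$$

The signs in $T$ sum to zero, so $T$ is a sum of independent centered terms and $\mathbf ET^4\le C/K^2$. Jensen's inequality gives $\mathbf ED_*^{-8}\le C$. Thus $\mathbf E[T^2D_*^{-4}]\le C/K$.

For the last factor, put $\Gamma=\Theta\Theta^T$. Then
$$
\begin{aligned}
K^2\,\mathbf E(D_\Theta-D_0)^2&=e\sum_{y,y'\in M}(e^{\Gamma_{yy'}}-1)+(e^2-e)|M|(e^{\varepsilon^2}-1)\\
&\le e\big(\mathbf 1^T\Gamma\mathbf 1+\|\Gamma\|_F^2\big)+CK\varepsilon^2\le CK\varepsilon^2.
\end{aligned}
$$
So the divergence of the whole sample from the reference model is at most $C\varepsilon^2(n+\gamma^2N/K^2)$.

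*Conclusion.* Choose $\varepsilon^2=c\min\{1,Kd/(n+\gamma^2N/K^2)\}$, with $c$ so small that this divergence is at most $\frac14\ln|\mathcal T|$. By Fano's inequality, every test among the members of $\mathcal T$ errs with probability at least $1/2$ under some member. The law of $z$ is the same for all of them, so $\sqrt H$ is a common metric. Rounding $\hat p$ to the nearest member and using the separation proves the claim. ■

Theorems 4 and 6 match up to a logarithm whenever $n\ge\gamma^2N/(Kd)$. If also $n\le\gamma^2N/K^2$, use $\hat V$; the term $K^2/n$ is then at most $K^3d/(\gamma^2N)$. For larger $n$, use $\mathbb R^d$. In this range, an unlabeled example with one auxiliary bit is worth about $\gamma^2/K^2$ labeled examples in the worst case.

## 5. Conclusion

For a view whose range contains an open set, the rank condition of two-view feature generation is needed only when the link is affine. For every other analytic link, one informative binary problem determines all the optimal features. In the log-linear model, about $K^3d/(\gamma^2\varepsilon)$ unlabeled examples reduce the number of labels needed for error $\varepsilon$ from about $Kd/\varepsilon$ to at most about $K^2/\varepsilon$. For $d$ much larger than $K$, this unlabeled sample size is optimal up to a logarithm.

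The finite-sample results are proved only for the log link, and we do not claim that the term $K^2/n$ is necessary. The estimator that attains the optimal rate is non-convex, while the polynomial-time method assumes a Gaussian view and has a larger power of $d$. Whether the optimal rate can be reached in polynomial time remains open.
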